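\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.} }
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\tV}{\mathsf{V}}

\title{Private Tickets for Reliable Internet-based Computing under Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A master assigns a task, in one round, to $n$ rational workers who collude in unknown groups of size at most $g$. Rewards and fines have fixed bounds, and the reward exceeds the positive cost of computing. Fern\'andez Anta, Georgiou and Mosteiro make honesty the unique equilibrium by verifying with any probability above a constant $\kappa$. We ask how far this probability, measured for the worst-case answers, can be lowered if each worker also receives a private random ticket with $K$ possible values. Colluders pool their tickets.

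Without tickets, no payment rule beats $\kappa$. For $K\ge2$, $g\le n/2$ and large $n$, the optimum is $\exp(-\Theta(nK\ln(g+1)/g))$. If moreover $g$ and $n(K-1)/g$ tend to infinity, it is
\[
g^{-(2+o(1))\,n(K-1)/g}.
\]
Thus one bit per worker makes verification exponentially rare when groups have bounded size. When group sizes are unrestricted, the optimum is $(1+o(1))\kappa/n$ for every $K\ge3$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A master that distributes a computation over the Internet must give its workers a reason to perform it. Fern\'andez Anta, Georgiou and Mosteiro~\cite{FGM} study this problem for workers who form secret groups. A group pays the computing cost $c$ once, while each member can earn a reward $S$ or pay a fine $F$. They show that verifying with probability above
\[
\kappa=\frac{c}{S+F}
\]
makes honesty the unique Nash equilibrium (NE), whatever the groups are. This threshold does not decrease with the number of workers. Accordingly, when the master can choose that number, their best mechanism uses a single worker~\cite[Theorem~3]{FGM}.

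We show that no change of reward rule alone lowers the threshold, but that one private random bit per worker lowers it greatly. The bits can be correlated so that some workers expect verification, others expect to be compared with those workers, and so on. The obstacle is collusion. A group that pools its bits may discover that nobody outside it is checking, and the master does not know which bits will be pooled. This paper measures that obstacle.

\paragraph{Background and Prior/Related Work.}
Auditing, redundancy and bounties are combined in~\cite{Belenkiy,Pham}. The mechanisms of~\cite{Dong,Kong} resolve a dispute whenever two answers differ. They need no verification in equilibrium, but one wrong answer triggers it with certainty. We bound the verification probability for every vector of answers. Szajda et al.~\cite{Szajda} choose the number of copies of a task so that colluders cannot tell whether they hold all of them.

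Gao et al.~\cite{Gao} show that a large class of peer-prediction rules needs at least as much spot checking as a constant reward does. Our bound without tickets is an analogue of their result. Hierarchies in which agents check the agents below them appear in de Alfaro et al.~\cite{deAlfaro} and Ichihashi et al.~\cite{Ichihashi}. The latter also use confidential random assignments, with large bonuses, and explicitly leave collusion aside.

The spread of behavior from a rare event through private signals goes back to Rubinstein~\cite{Rubinstein}. It is used to obtain unique equilibria in~\cite{HLR,MOT}, where the designer knows who the players are. Our mechanisms rest on this idea. Our lower bounds borrow from~\cite{MS,KM} the device of fixing the actions of some types and letting the others play an equilibrium. Haghtalab et al.~\cite{HQY} randomize private signals to protect them from leakage, in a persuasion problem. To our knowledge, no earlier work determines the trade-off between verification, the number of signals and the size of unknown coalitions.

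\paragraph{Framework.}
We use the model of game $0\!:\!n$ in~\cite{FGM}. There is one task and one round, and the master commits to its mechanism. Each group either computes or cheats as a whole, and all cheaters return the same wrong answer. We allow the master any verification rule and any payments between $-F$ and $S$. It may also send each worker a \emph{ticket} with $K$ possible values, so the mechanisms of~\cite{FGM} have $K=1$. Throughout, $0<c<S$ and $F\ge0$ are fixed. We write $p^*(n,g,K)$ for the infimum verification probability at which honesty is the unique NE for every partition into groups of size at most $g$.

\paragraph{Contributions.}
We prove the following in this framework.

\parhead{1}
Lower bounds for all mechanisms (Theorems~\ref{thm:simple} and~\ref{thm:lower}). In particular $p^*(n,g,1)=\kappa$, so the threshold of~\cite{FGM} is optimal without tickets.

\parhead{2}
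For $K\ge2$, $g\le n/2$ and large $n$, the tight bound $\ln(1/p^*)=\Theta(nK\ln(g+1)/g)$ (Theorem~\ref{thm:order}).

\parhead{3}
For unrestricted groups, the bound $p^*(n,n,K)=(1+o(1))\kappa/n$ for $K\ge3$. One-bit tickets come within a factor $2+o(1)$ of it (Theorem~\ref{thm:all}).

\parhead{4}
Our main result, the sharp constant in the exponent: $p^*=g^{-(2+o(1))n(K-1)/g}$ when $g\le n/2$ and both $g$ and $n(K-1)/g$ tend to infinity (Theorem~\ref{thm:sharp}).

\smallskip
Our mechanisms decide whether to verify before seeing the answers. They offer no bounty, fine only verified cheaters, and pay every worker $S$ in equilibrium.

\paragraph{Paper Structure.}
Section~\ref{sec:defs} formalizes the model. Section~\ref{sec:lower} proves the lower bounds by constructing equilibria with cheating. Section~\ref{sec:upper} gives the mechanisms, and Section~\ref{sec:conc} lists what remains open.

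\section{Definitions}\label{sec:defs}

\paragraph{Game Definition.}
The answers form a vector $y\in\{0,1\}^n$, where $y_i=1$ if worker $i$ is correct. Its complement is $\bar y$. A \emph{mechanism} draws a \emph{state} $\omega$ from a finite probability space and specifies
\begin{itemize}
\item a ticket $\tau_i(\omega)\in\{0,\dots,K-1\}$ for each worker $i$;
\item a decision $v(\omega,y)\in\{0,1\}$, where $1$ means that the master verifies;
\item a payment $\pi_i(\omega,y)\in[-F,S]$ for each worker $i$.
\end{itemize}
Unless it verifies, the master sees only who agrees with whom. Hence
\begin{equation}\label{eq:blind}
v(\omega,y)=v(\omega,\bar y),\qquad\text{and}\qquad
\pi_i(\omega,y)=\pi_i(\omega,\bar y)\ \text{ if } v(\omega,y)=0.
\end{equation}
The \emph{verification probability} is $p_V=\max_y\Pr[v(\omega,y)=1]$.

The mechanism is public, and the players are the groups of a partition of the workers. A \emph{view} of a group $G$ is a value of $(\tau_i)_{i\in G}$ that has positive probability. A strategy assigns a cheating probability to each view.

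\paragraph{Equilibrium Definition.}
In an NE, each group maximizes its conditional expected utility at each of its views. The \emph{honest profile} is the one in which no group ever cheats. A mechanism is \emph{$g$-reliable} if this profile is the unique NE for every partition into groups of size at most $g$. Thus $p^*(n,g,K)$ is the infimum of $p_V$ over $g$-reliable mechanisms.

\paragraph{Payoffs Definition.}
The utility of $G$ is $\pi_G=\sum_{i\in G}\pi_i$, less $c$ if it is honest. The parameters $c$, $S$ and $F$ are called $\mathit{WC}_T$, $\mathit{WB}_A$ and $\mathit{WP}_C$ in~\cite{FGM}. Besides $\kappa$, we use $\lambda=c/S<1$. Asymptotic notation may hide a dependence on these payoffs.

\section{Equilibria Analysis}\label{sec:lower}

By~\eqref{eq:blind}, unverified payments that reward agreement with honest workers equally reward agreement with cheaters. The next lemma turns this into a way of building equilibria. Let $\mathbf 1_G$ be the answer vector in which exactly the members of $G$ are correct. For a view $x$ of $G$, put
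\[
a_G(x)=\tfrac12\bigl(\Pr[v(\omega,\mathbf 0)=1\mid x]+\Pr[v(\omega,\mathbf 1_G)=1\mid x]\bigr).
\]
The expectation of $a_G$ is at most $p_V$.

\begin{lemma}\label{lem:pin}
Fix a mechanism and a partition for which the honest profile is an NE. Label each view \emph{free} or \emph{pinned}, and let $E_G$ be the event that some group other than $G$ has a free view. Suppose that every pinned view $x$ of every group $G$ satisfies
\begin{equation}\label{eq:pin}
\Pr[E_G\mid x]+a_G(x)\le \kappa/|G|.
\end{equation}
Then there is an NE in which the groups cheat at all pinned views.
\end{lemma}

\begin{proof}
Force cheating at the pinned views and take an NE of the resulting finite game. Play is optimal at the free views, so consider a pinned view $x$ of $G$. Write $\pi_G(\alpha,z)$ for the payment of $G$ in state $\omega$ when its members answer $\alpha\in\{0,1\}$ and the others answer $z$. Let $\Delta(z)=\pi_G(1,z)-\pi_G(0,z)$. Since the honest profile is an NE, $\mathbf E[\Delta(\mathbf 1)\mid x]\ge c$. Also,
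\[
\Delta(z)+\Delta(\mathbf 1)
=\bigl[\pi_G(1,z)-\pi_G(0,\mathbf 1)\bigr]+\bigl[\pi_G(1,\mathbf 1)-\pi_G(0,z)\bigr].
\]
Each bracket is at most $|G|(S+F)$. Outside $E_G$, the others answer $z=\mathbf 0$. By~\eqref{eq:blind}, the first bracket then vanishes unless $v(\omega,\mathbf 1_G)=1$, and the second vanishes unless $v(\omega,\mathbf 0)=1$. Therefore
\[
\mathbf E[\Delta(z)\mid x]\le 2|G|(S+F)\bigl(\Pr[E_G\mid x]+a_G(x)\bigr)-c\le c,
\]
and cheating is optimal at $x$.
\end{proof}

\subsection{No Tickets, or a Single Group}

Suppose that $K=1$ and $p_V\le\kappa$. In the partition into singletons, all views can be pinned, so the mechanism is not reliable. Conversely, every $p_V>\kappa$ suffices if all unverified workers are paid $S$~\cite[Section~3.3]{FGM}.

Next suppose that all workers form one group $G$ and $p_V\le\kappa/n$. Then $E_G$ is empty and some view has $a_G(x)\le\kappa/n$, so that view can be pinned. We have proved the following.

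\begin{theorem}\label{thm:simple}
For all $n$, $g$ and $K$, we have $p^*(n,g,1)=\kappa$ and $p^*(n,n,K)\ge\kappa/n$.
\end{theorem}

\subsection{One Group among Singletons}

Honesty has to spread from rare tickets to common ones. We place a group across a stretch of this order and bound how much the ticket probabilities can grow along it.

\begin{theorem}\label{thm:lower}
For $1\le g<n$ and every $K$,
\[
p^*(n,g,K)\ \ge\ \frac1K\left(\frac{\kappa^2}{2(g+1)^2}\right)^{\frac{n(K-1)}{g+1}+1}.
\]
\end{theorem}

\begin{proof}
Take a $g$-reliable mechanism. Call a pair $(i,k)$ \emph{rare} if $0<\Pr[\tau_i=k]<1/K$. Every worker has a ticket of probability at least $1/K$, so there are $L\le n(K-1)$ rare pairs. Number them so that their probabilities satisfy $r_1\le\dots\le r_L$. Set $r_j=1/K$ for $j>L$, and $U_j=p_V+r_1+\dots+r_j$. We claim that
\begin{equation}\label{eq:gap}
r_{j+g+1}<2gU_j/\kappa^2\qquad\text{for all } j\ge0.
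\end{equation}

Suppose that this fails for some $j$. Let $G$ consist of the workers in the rare pairs numbered $j+1,\dots,j+g$, and make all other workers singletons. If $G$ is empty, omit it. A view of a singleton is free if it is a rare pair numbered at most $j$. A view of $G$ is free if it violates~\eqref{eq:pin}. All other views are pinned.

Some singleton has a free view with probability at most $U_j-p_V$. By Markov's inequality, $G$ has a free view with probability at most $gU_j/\kappa$. A pinned view $x$ of a singleton $\{i\}$ has probability at least $r_{j+g+1}$, so
\[
\Pr[E_{\{i\}}\mid x]+a_{\{i\}}(x)
\le\frac{(U_j-p_V)+gU_j/\kappa+p_V}{r_{j+g+1}}
\le\frac{2gU_j}{\kappa\, r_{j+g+1}}\le\kappa.
\]
Since $g<n$, there is a singleton outside $G$, and its most likely view is pinned. Lemma~\ref{lem:pin} gives an NE with cheating. This contradiction proves~\eqref{eq:gap}.

Let $Q=2(g+1)^2/\kappa^2$. By~\eqref{eq:gap}, $U_{j+g+1}\le U_j+(g+1)r_{j+g+1}\le QU_j$. For $h=\lfloor L/(g+1)\rfloor$ we obtain
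\[
1/K=r_{(h+1)(g+1)}\le QU_{h(g+1)}\le Q^{h+1}p_V.\qedhere
\]
\end{proof}

\section{Algorithmic Mechanisms}\label{sec:upper}

Both of our mechanisms follow Algorithm~\ref{alg}. Besides the tickets, a state contains either an instruction to verify or a nonempty set $J$ of workers, the \emph{panel}. Only the tickets are sent to the workers.

\begin{algorithm}[h]
draw a state, and send each worker the task and its ticket\;
collect the answers\;
\eIf{the state says to verify}{
pay $S$ for each correct answer and charge $F$ for each wrong one\;
accept a correct answer if there is one\;}{
if the panel is unanimous, pay $0$ to the workers who contradict it\;
pay $S$ to all remaining workers, and accept a most frequent answer\;}
\caption{Master algorithm with a panel}\label{alg}
\end{algorithm}

Fix a partition. We process the views in some order, and call a view \emph{settled} once we have shown that its group is honest there in every NE. In a given state, a worker is \emph{safe} if the view of its group is settled. A state is
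\begin{itemize}
\item \emph{good} for $G$ if it is verified, or if $J\cap G=\emptyset$ and all members of $J$ are safe;
\item \emph{bad} for $G$ if it is unverified, $J\cap G=\emptyset$ and no member of $J$ is safe.
\end{itemize}

\begin{lemma}\label{lem:settle}
Let $x$ be a view of a group $G$ of size $s$. Let $T$ be the probability of $x$, and let $P$ and $N$ be the parts of $T$ due to good and bad states. Then $x$ is settled if
\begin{equation}\label{eq:crit}
s(P-N)>\lambda T.
\end{equation}
\end{lemma}

\begin{proof}
Consider any NE. Compared with cheating, honesty raises the payment of $G$ by at least $sS$ in a good state, and lowers it by at most $sS$ in a bad one. In every other state, if $G$ is honest then the panel contains an honest worker, so $G$ receives the maximum $sS$. The conditional gain from honesty is thus at least $sS(P-N)/T-c>0$.
\end{proof}

An NE always exists, so settling all views proves that the honest profile is the unique one. Since~\eqref{eq:crit} is homogeneous, we may use unnormalized probabilities, which we call \emph{masses}.

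\paragraph{Blocks and Tickets.}
Let $K\ge2$ and $b\le n$. Write the list $1,\dots,n$ a total of $K-1$ times in a row. Cut it into
\[
m=\lfloor n(K-1)/b\rfloor
\]
consecutive \emph{blocks} of $b$ entries, discarding the remainder. Each block has $b$ distinct workers, and each worker lies in at most $K-1$ blocks. A state \emph{marks} a subset $R_t$ of each block $t$. A worker's ticket names the first block in which it is marked, or is blank if there is none. This takes at most $K$ values.

The \emph{trace} of $G$ is the sequence $X_t=R_t\cap G$, and its \emph{level} is the first $t$ with $X_t\ne\emptyset$. The trace determines the view, and the view determines the level $t$ and the set $X_t$. It suffices to prove~\eqref{eq:crit} with the masses of each possible trace, since we can then sum over the traces that give a view. Panels will consist of marked workers. Hence, once all views with a level are settled, an all-blank view has $P=T$ and is settled too.

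\paragraph{Decoys.}
Later blocks are filled with random marks that conceal the panel from groups of every size. Let $Z=1+\sum_{j=1}^b1/j$, and define a distribution $\nu$ on the subsets of a block by
\[
\nu(\emptyset)=\frac1Z,\qquad \nu(R)=\frac1{Z|R|\binom b{|R|}}\quad(R\ne\emptyset).
\]
Write $\nu_t(X)$ for the probability that a $\nu$-random subset of block $t$ meets $G$ exactly in $X$. If $G$ has $a$ members in that block and $X$ consists of $r\ge1$ of them, then
\begin{equation}\label{eq:nu}
\nu_t(X)=\frac1Z\int_0^1\theta^{r-1}(1-\theta)^{a-r}\,d\theta=\frac1{Zr\binom ar}.
\end{equation}
To see this, write $Z\nu(R)=\int_0^1\theta^{|R|-1}(1-\theta)^{b-|R|}\,d\theta$ and sum over the marks outside $G$. For a given trace, put $\Lambda_j=\prod_{i=j}^m\nu_i(X_i)$, with $\Lambda_{m+1}=1$.

\subsection{The Leader Mechanism}

Draw $u\in\{0,\dots,m\}$ with weight $\rho^u$, for a parameter $\rho>0$. If $u=0$, the master verifies. Otherwise the blocks before $u$ have no marks, and one uniformly random worker of block $u$ is marked. This worker, the \emph{leader}, is the whole panel. In both cases the blocks after $u$ are marked independently according to $\nu$.

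\begin{lemma}\label{lem:leader}
Let $1\le h<b\le n$, $K\ge2$ and $\rho=(1-\lambda)(b-h)/(2\lambda Z)$. Then
\[
p^*(n,h,K)\le\rho^{-m}\qquad\text{and}\qquad p^*(n,n,K)\le\kappa/h+\rho^{-m}.
\]
\end{lemma}

\begin{proof}
The mechanism has $p_V\le\rho^{-m}$. We settle the views by increasing level. Consider a trace of level $t$ of a group $G$ of size $s\le h$. It arises only from states with $u\le t$. Those with $u<t$ are good, because they are verified or their leader belongs to another group, of level $u$. In those with $u=t$ the leader belongs to $G$. Hence $N=0$.

If $|X_t|\ge2$, then $P=T$ and~\eqref{eq:crit} holds. If $|X_t|=1$, then $T-P=\rho^t\Lambda_{t+1}/b$. The states with $u=t-1$ give, by~\eqref{eq:nu},
\[
P\ge\rho^{t-1}\Bigl(1-\frac hb\Bigr)\frac{\Lambda_{t+1}}{Zs}.
\]
Therefore $(s-\lambda)P\ge(1-\lambda)sP\ge2\lambda(T-P)$, which implies~\eqref{eq:crit}.

For the second bound, also verify whenever an independent coin of bias $\kappa/h$ comes up. This only turns states into good ones, so the argument for $s\le h$ stands. For $s>h$ there are still no bad states, and the gain from honesty is at least $(\kappa/h)s(S+F)-c>0$.
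\end{proof}

Choose a constant $g_0$ such that $b=2h$ gives $\rho\ge\sqrt{h+1}$ for all $h\ge g_0$. For $n\ge2g_0$ and $g\le n/2$, take $h=\max\{g,g_0\}$ and $b=2h$. Then $m\ge n(K-1)/(4h)$, so
\[
\ln\frac1{p^*(n,g,K)}\ge\frac{n(K-1)\ln(g+1)}{8g_0\,g}.
\]
Theorem~\ref{thm:lower} matches this up to a constant factor, since $\ln K\le n(K-1)/g$. This proves our first tight bound.

\begin{theorem}\label{thm:order}
For all sufficiently large $n$, uniformly over $K\ge2$ and $1\le g\le n/2$,
\[
\ln\frac1{p^*(n,g,K)}=\Theta\!\left(\frac{nK\ln(g+1)}g\right).
\]
\end{theorem}

For unrestricted groups, take $b=\lfloor n/2\rfloor$ if $K=2$ and $b=n$ if $K\ge3$, with $h=b-\lceil n^{2/3}\rceil$. Then $m\ge2$ and $\rho^{-m}=O(n^{-4/3}\ln^2n)=o(1/n)$. Lemma~\ref{lem:leader} and Theorem~\ref{thm:simple} give the following.

\begin{theorem}\label{thm:all}
As $n\to\infty$, we have $\kappa/n\le p^*(n,n,2)\le(2+o(1))\kappa/n$, and $p^*(n,n,K)=(1+o(1))\kappa/n$ for all $K\ge3$.
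\end{theorem}

\subsection{The Panel Mechanism}

The leader mechanism gains a factor of about $g$ for every $g$ entries of the list, whereas Theorem~\ref{thm:lower} allows $g^2$. We now gain the second factor by using blocks much smaller than a group. Fix an integer $\ell\ge4$, let $g\le n/2$ be large, and set
\[
b=\Bigl\lceil\frac g{\ell-1}\Bigr\rceil,\qquad
\rho=b^{2/(\ell+4)},\qquad \varepsilon=\rho^{-1/\ell},\qquad k=\lceil\ln b\rceil.
\]
Thus $b^2=\rho^{\ell+4}$ and $b\ge\rho^4$. Let $\mu$ be $\nu$ conditioned on $2\le|R|\le k$.

The master draws a \emph{type} from Table~\ref{tab} with probability proportional to its weight. It then marks the blocks independently as the table prescribes. A \emph{lone mark} is a single uniformly random worker of the block.

\begin{table}[h]\centering
\begin{tabular}{|l|l|l|l|l|}\hline
Type&Range&Weight&Marks&Panel\\\hline
$\tV$&&$\rho^{2\ell}$&$\nu$ in every block&(verify)\\
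$\tA_u$&&$\rho^u$&$\mu$ in $u$; $\nu$ after $u$&$R_u$\\
$\tB_{e,u}$&$2\le u-e\le\ell$&$\rho^{u+1}/b$&lone mark in $e$; $\nu$ from $u$ on&$R_e$\\
$\tC_{e,u}$&$1\le u-e\le\ell$&$\rho^{e-1}\varepsilon^{u-e}$&lone mark in $e$; $\mu$ in $u$; $\nu$ after $u$&$R_u$\\\hline
\end{tabular}
\caption{The panel mechanism. Indices lie in $\{1,\dots,m\}$, and blocks not mentioned have no marks.}\label{tab}
\end{table}

The $\tA$ types form the main chain. A large group that owns a run of blocks is checked instead by a lone worker from before the run, through a $\tB$ type. These types need only about a $1/b$ share of the weight, because the group has at least order $b$ rewards at stake. A given worker holds the lone mark in only a $1/b$ share of them. These two savings produce the exponent $2$. Finally, the lone worker may itself belong to a large group, and the $\tC$ types let a \emph{later} block check that group.

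\begin{lemma}\label{lem:panel}
For each $\ell\ge4$ there is $g_1=g_1(\ell,\lambda)$ such that, for $g_1\le g\le n/2$ and $K\ge2$, the panel mechanism is $g$-reliable and has $p_V\le\rho^{2\ell-m}$.
\end{lemma}

\begin{proof}
The bound on $p_V$ follows by comparing the weights of $\tV$ and $\tA_m$. Fix a partition. We write $\alpha\preceq\beta$ if $\alpha\le C(\ln b)^C\beta$ for a constant $C$ depending only on $\ell$. Note that $\varepsilon$ is a fixed negative power of $b$, so $0\le\alpha\preceq\varepsilon$ implies $\alpha=o(1)$. All limits are for $b\to\infty$, uniformly in $n$, $K$, the partition and the trace.

\smallskip\noindent\emph{The order of the views.}
A group \emph{dominates} a block if it contains more than $(1-1/\ell)b$ of its workers. At most one group dominates each block. For large $g$ we have $(\ell+1)b\le2g\le n$, so any $\ell+1$ consecutive blocks are disjoint. As $g\le(\ell-1)b$,
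\begin{equation}\label{eq:dom}
\text{a group dominates at most $\ell-1$ of any $\ell+1$ consecutive blocks.}
\end{equation}

A view of $G$ of level $t$ is \emph{hard} if $t\ge\ell+2$, $G$ dominates block $t-1$, and $|X_t|=1$. Otherwise it is \emph{easy}. The \emph{deadline} of a hard view is the first block after $t$ that $G$ does not dominate, or $m+1$ if there is none. For $t=1,\dots,m+1$ in turn, we settle the easy views of level $t$ and then the hard views of deadline $t$.

In any state, only the group that dominates block $u-1$ can have a hard view of level $u$. Therefore
\begin{equation}\label{eq:one}
\text{at most one member of $R_u$ belongs to a group with a hard view of level $u$.}
\end{equation}

\smallskip\noindent\emph{Estimates for one block.}
Fix a group $G$ of size $s\le g\le\ell b$, and define $\mu_j(X)$ like $\nu_j(X)$. For a nonempty set $X$ of members of $G$ in block $j$, and a member $i$ in that block,
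\begin{equation}\label{eq:block}
\nu_j(\emptyset)\succeq1,\qquad
\nu_j(\{i\})\succeq\frac1{\min\{s,b\}},\qquad
\mu_j\preceq\nu_j,\qquad
\mu_j(X)\preceq\frac sb\,\nu_j(X).
\end{equation}
The first three follow from the definitions and~\eqref{eq:nu}. For the last, let $r=|X|$, and let $G$ have $a$ members in the block. If $r>k$, then $\mu_j(X)=0$. Otherwise, a $\mu$-random set meets $G$ with probability at most $ks/b$. By symmetry, $\mu_j(X)\le(ks/b)/\binom ar\le(Zk^2s/b)\,\nu_j(X)$.

Let $H$ be the group that dominates block $j-1$, or $H=\emptyset$ if there is none. Let $q_j$ be the probability that a $\mu$-random subset $R$ of block $j$ has $R\cap G=\emptyset$ and $|R\cap H|\ne1$. Then
\begin{equation}\label{eq:q}
q_j\succeq1\ \text{ if $G$ does not dominate block $j$},\qquad
q_j=1-o(1)\ \text{ if } s\le\sqrt b.
\end{equation}
For the first claim, at least $b/\ell$ workers of the block lie outside $G$. Either half of them lie in $H$ or half lie outside $H$, and every pair from that half qualifies. Under $\mu$, the set is a uniformly random pair with probability at least $1/(2Z)$. For the second claim, $R$ meets $G$ with probability at most $k/\sqrt b$. By~\eqref{eq:nu}, the event $|R\cap H|=1$ has $\nu$-probability at most $1/Z$. Its $\mu$-probability is thus at most $1/\sum_{r=2}^k(1/r)=o(1)$.

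\smallskip\noindent\emph{The mass of a trace.}
Fix a trace of $G$ of level $t$, and write $\Lambda=\Lambda_t$. Let $w(\cdot)$ be the weight of a type times the probability that it produces this trace. Since block $t$ has a mark, the only possible types are $\tV$, those with $u\le t$, and $\tB_{t,u}$ and $\tC_{t,u}$. The last two require that $|X_t|=1$ and $X_j=\emptyset$ for $t<j<u$. In that event,
\begin{equation}\label{eq:lone}
w(\tB_{t,u})=\rho^{u-\ell-3}\Lambda_u,\qquad
w(\tC_{t,u})\preceq\rho^{t-1}\varepsilon^{u-t}\frac{\Lambda_u}b,\qquad
\Lambda_u\preceq\min\{s,b\}\,\Lambda,
\end{equation}
where we used~\eqref{eq:block} and $u\le t+\ell$.

Call the following types \emph{minor}: $\tA_u$ with $u\le t-2$, $\tB_{e,u}$ with $u\le t$, and all $\tC$ types. A minor type with $u\le t$ produces the trace with probability $\preceq\Lambda$. Summing geometric series and using $b\ge\rho^4$, the weights of these types total $\preceq\rho^{t-2}$. With~\eqref{eq:block} and~\eqref{eq:lone} we obtain
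\begin{equation}\label{eq:mass}
\begin{aligned}
w(\tA_{t-1})&\le\rho^{t-1}\Lambda,&\qquad w(\tA_t)&\preceq(s/b)\rho^t\Lambda,\\
w(\tB_{t,u})&\preceq s\rho^{u-\ell-3}\Lambda\le s\rho^{t-3}\Lambda,&
w(\text{all minor types})&\preceq\varepsilon\rho^{t-1}\Lambda.
\end{aligned}
\end{equation}

When this trace is processed, all easy views of level below $t$ are settled. So for $e<t$, a state of type $\tA_e$ is good whenever its panel satisfies the condition that defines $q_e$. Hence
\begin{equation}\label{eq:goodA}
P\ge q_e\,\rho^e\Lambda\prod_{e<j<t}\nu_j(\emptyset)\qquad(1\le e<t).
\end{equation}
We now verify~\eqref{eq:crit} in three cases.

\smallskip\noindent\emph{Case 1: $t\le\ell+1$.}
Here $w(\tV)\succeq\rho^{2\ell}\Lambda$. By~\eqref{eq:mass}, all other types together have mass $\preceq(\rho^t+b\rho^{t-3})\Lambda\preceq\rho^{3\ell/2}\Lambda$. Thus $P=(1-o(1))T$, and~\eqref{eq:crit} holds because $\lambda<1$.

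In the remaining cases we leave $\tV$ out of $P$ and $T$. This is harmless, since it contributes $(s-\lambda)w(\tV)\ge0$ to $s(P-N)-\lambda T$.

\smallskip\noindent\emph{Case 2: $t\ge\ell+2$ and $G$ does not dominate block $t-1$.}
Let $w_0=\rho^{t-1}\Lambda$. By~\eqref{eq:goodA}, $P\ge q_{t-1}w_0$. A panel of type $\tA_{t-1}$ has at least two members, all in groups of level $t-1$. By~\eqref{eq:one}, one of them is safe. Panels of types $\tA_t$ and $\tB_{t,u}$ meet $G$. So only minor types can be bad, and~\eqref{eq:mass} gives
\[
N\le\eta w_0,\qquad T\le(1+s\eta)w_0
\]
for some $\eta\preceq\varepsilon$. Consequently
\[
s(P-N)-\lambda T\ge\bigl(s(q_{t-1}-2\eta)-\lambda\bigr)w_0.
\]
Now apply~\eqref{eq:q}. If $s\le\sqrt b$, then $q_{t-1}-2\eta=1-o(1)$. If $s>\sqrt b$, then $s(q_{t-1}-2\eta)\to\infty$. Either way, \eqref{eq:crit} holds.

\smallskip\noindent\emph{Case 3: $t\ge\ell+2$ and $G$ dominates block $t-1$.}
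Now $s\ge b/2$. No other group dominates block $t-1$, so their hard views of level at most $t-2$ have deadline at most $t-1$. Hence \emph{all} views of other groups of level at most $t-2$ are settled.

Consider the states that produce the trace. If the panel is in a block before $t-1$, the state is therefore good. If it is in block $t-1$, the type is $\tA_{t-1}$ or $\tC_{e,t-1}$. The panel then has at least two members, and one is safe by~\eqref{eq:one}. If it is in block $t$, it meets $G$. Thus only the types $\tC_{t,u}$ can be bad.

By~\eqref{eq:dom}, $G$ fails to dominate some block $e\in[t-\ell,t-2]$. The lone mark of $\tB_{e,t}$ misses $G$ with probability at least $1/\ell$, so
\[
sP\ge\frac b2\cdot\frac{\rho^{t+1}}b\cdot\frac\Lambda\ell\succeq\rho^{t+1}\Lambda.
\]
By~\eqref{eq:mass}, the types other than the $\tB_{t,u}$ contribute $\preceq\rho^t\Lambda\preceq sP/\rho$ to $T$. If the view is easy, then $|X_t|\ge2$, so the types $\tB_{t,u}$ and $\tC_{t,u}$ do not occur and~\eqref{eq:crit} follows.

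Suppose that the view is hard, with deadline $d$. All easy views of level at most $d$ are now settled. We show, for each of the at most $\ell$ values of $u$, that
\begin{equation}\label{eq:goal}
\text{the bad mass of $\tC_{t,u}$ is}\ \preceq\varepsilon P,\qquad\text{and}\qquad w(\tB_{t,u})\preceq sP/\rho.
\end{equation}
This gives $N=o(P)$ and $T=o(sP)$, and hence~\eqref{eq:crit}.

First let $u\le d$. In type $\tC_{t,u}$ the lone mark belongs to $G$. If the panel avoids $G$, its members are therefore in groups of level $u$, and one of them is safe by~\eqref{eq:one}. So there is no bad mass. For $\tB_{t,u}$, by~\eqref{eq:dom}, $G$ fails to dominate at least two of the blocks $u-\ell-1,\dots,u-1$. It dominates all blocks strictly between $t$ and $u$, so one of the two has an index $e<t$. As $t-e\le\ell$, estimates~\eqref{eq:block}, \eqref{eq:q} and~\eqref{eq:goodA} give $P\succeq\rho^{u-\ell-1}\Lambda$. By~\eqref{eq:mass}, $w(\tB_{t,u})\preceq sP/\rho^2$.

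Now let $u>d$. We may assume that $X_j=\emptyset$ for $t<j<u$, since otherwise both masses vanish. The type $\tC_{t,d}$ exists, and its states that produce the trace are good whenever the panel satisfies the condition defining $q_d$. As $G$ does not dominate block $d$,
\[
P\ge\rho^{t-1}\varepsilon^{d-t}\,\frac{q_d\,\Lambda_{d+1}}b
\succeq\rho^{t-1}\varepsilon^{d-t}\,\frac{\Lambda_u}b.
\]
Comparison with~\eqref{eq:lone} gives $w(\tC_{t,u})\preceq\varepsilon P$. Since $\varepsilon^{d-t}\ge1/\rho$, we also have $sP\succeq\rho^{t-2}\Lambda_u$, whereas $w(\tB_{t,u})\le\rho^{t-3}\Lambda_u$. This proves~\eqref{eq:goal}.

\smallskip
All views with a level are settled, and the all-blank views follow.
\end{proof}

Let $g$ and $n(K-1)/g$ tend to infinity, with $g\le n/2$. For each fixed $\ell$, Lemma~\ref{lem:panel} gives
\[
\ln\frac1{p^*}\ge(m-2\ell)\,\frac{2\ln b}{\ell+4}
=\left(\frac{2(\ell-1)}{\ell+4}-o(1)\right)\frac{n(K-1)\ln g}g.
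\]
Theorem~\ref{thm:lower} gives $\ln(1/p^*)\le(2+o(1))\,n(K-1)\ln g/g$, again using $\ln K\le n(K-1)/g$. Since $\ell$ is arbitrary, we reach the main result.

\begin{theorem}\label{thm:sharp}
Fix $0<c<S$ and $F\ge0$. Along any sequence of parameters with $K\ge2$, $g\le n/2$, $g\to\infty$ and $n(K-1)/g\to\infty$,
\[
p^*(n,g,K)=g^{-(2+o(1))\,n(K-1)/g}.
\]
\end{theorem}

For example, with one-bit tickets and groups of at most $\sqrt n$ workers, the optimum is $n^{-(1+o(1))\sqrt n}$.

\subsection{Computational Issues}

For fixed $\ell$, the master chooses among $O(m)$ types. It samples $\nu$ or $\mu$ by drawing a size and then a uniform subset of that size. The workers need not know the partition. The position of a view in our orders depends only on the view and its group, and~\eqref{eq:crit} holds for every admissible partition of the other workers. Honesty therefore follows by iterated strict dominance under any beliefs about that partition that are independent of the state. This argument takes $O(m)$ steps of reasoning, and we have not optimized the constants $g_0$ and $g_1$.

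\section{Conclusions}\label{sec:conc}

The threshold of~\cite{FGM} is optimal for mechanisms without tickets. With one private bit per worker, redundancy can replace almost all verification, at a rate governed by $n\ln(g+1)/g$ when no group has a majority. If verifying costs $V$, our mechanisms cost the master $nS+p_VV$ in expectation, while a reliable single-worker mechanism costs at least $\kappa V$ in verification alone. Redundant allocation is therefore preferable for large $V$, even under unrestricted collusion.

Our lower bounds concern the worst-case verification probability and exact uniqueness of the honest equilibrium. They do not bound verification along the equilibrium path of mechanisms that react to disagreement. Three questions remain open: the sharp exponent for fixed $g$, the behavior of $p^*$ for $n/2<g<n$, and the leading constant of $p^*(n,n,2)$, which lies between $\kappa$ and $2\kappa$.

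\end{document}
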